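# Numerically stable randomized criss-cross type algorithms for linear complementarity problems with sufficient matrices of bounded handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible index selection rules for the criss-cross method were proposed partly to avoid numerically unstable pivots. We show that such pivots can be avoided throughout a run of polynomial length, provided that the handicap is polynomially bounded and the right hand side may be slightly perturbed.

Let $M$ be a sufficient $n\times n$ matrix with handicap at most $\kappa$. Assume that the data have absolute value at most 1 and that the problem has a solution bounded by $R$. With probability at least $1/2$, our algorithm finds a complementary basis that is feasible for a right hand side within $\varepsilon$ of the given one. It uses principal pivots of order one and two, and their number is polynomial in $n$, $\kappa$ and $\log(R/\varepsilon)$. Every basis visited has condition number polynomial in $n$, $\kappa$ and $R/\varepsilon$, and logarithmic precision suffices. The matrix is not perturbed, and nothing is assumed about the conditioning of its bases.

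Linear and convex quadratic programming belong to the case $\kappa=0$. For integral data we solve the problem or its dual exactly, with an expected number of pivots polynomial in the input length and the handicap.

**Keywords:** linear complementarity problem, sufficient matrix, criss-cross algorithm, numerical stability, handicap.

**Mathematics Subject Classification:** 90C33, 90C49, 65G50.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for vectors $u,v$ with

$$-Mu+v=q,\qquad u,v\ge 0,\qquad u_iv_i=0\quad(i=1,\dots,n).\tag{1}$$

Csizmadia and Illés [7] proved that the criss-cross algorithm with the LIFO or the most-often-selected-variable rule is finite for sufficient matrices. They valued these rules because the freedom left in the first iterations can be used to avoid unstable pivots. That freedom runs out, however, and a finiteness proof says nothing about the size of the tableaus. Can a pivot method keep to well conditioned bases during its whole run, and still finish quickly?

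We know of no earlier answer for arbitrary data, even in linear programming. Stable factorizations [2] handle a given basis accurately, but do not control which bases occur. The tolerance-based EXPAND procedure [13] can cycle [15]. Short admissible pivot sequences [11] come with no bound on conditioning. One can replace a positive semidefinite $M$ by $M+\varepsilon I$, but the bases visited may then be singular for $M$ itself.

We work under the following assumptions. The algorithms are given $K,R,\varepsilon,\beta$.

> **(A)** $n\ge2$, and $M$ is sufficient with handicap at most $\kappa$; put $K=1+4\kappa$. All entries of $M$ and $q$ lie in $[-1,1]$. Problem (1) has a solution with coordinates at most $R$, where $R\ge1$. The tolerance $\varepsilon$ and the failure probability $\beta$ lie in $(0,1/2]$. Put $\Theta=nKR/(\varepsilon\beta)$.

Our first goal is stability. We perturb $q$ once, to a vector $q'$ with $\|q'-q\|_\infty\le\varepsilon$. With probability at least $1-\beta$, we then reach a feasible complementary basis for $q'$ by $\Theta^{O(1)}$ admissible pivots, through bases of condition number $\Theta^{O(1)}$ (Theorem 3.5).

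Our second goal is to make the number of pivots polynomial in $\log(R/\varepsilon)$. The modified algorithm keeps a condition bound of the same form and needs

$$O\big(K^{4.5}n^8\beta^{-1}\log^4\Theta\big)$$

pivots (Theorem 4.1). It calls the first algorithm with a sequence of shifted right hand sides, so its pivots need not be admissible for $q'$ itself. Both algorithms work in floating point arithmetic with $O(\log\Theta)$ bits (Theorem 4.2). We have not tried to optimize the exponents.

Bounds polynomial in the handicap and the input length are known for interior point methods [19]; see [10, 20] for recent improvements. Finite precision analyses also exist for interior point methods in linear programming [8]. Among pivot methods, the closest results concern the shadow vertex simplex method:

- Spielman and Teng [21] perturb the matrix.
- Dadush and Hähnle [9] assume a curvature condition at all vertices.
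- Kelner and Spielman [18] combine right hand side perturbation with rescaling, and obtain a weakly polynomial algorithm for linear programming.
- Bach, Black, Huiberts and Kafer [1] bound the number of pivots in terms of solver tolerances and geometric parameters.

These results count pivots in linear programming. Ours also give a guarantee on every basis visited, and they extend to convex quadratic programs and sufficient LCPs.

We borrow several ideas. The underlying path is that of parametric principal pivoting [5]. Comparing the measure of a cone with that of its facets under exponential noise follows [9, 18]. Replacing a small diagonal pivot by a block of order two follows Bunch and Kaufman [3], and halving upper bounds on a solution follows Chubanov [4]. The new step is to charge each pivot, and each ill conditioned basis, to a neighbouring complementary cone for a translated right hand side.

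We use the following notation.

| Symbol | Meaning |
|---|---|
| $\bar\jmath$ | the index complementary to $j\in\{1,\dots,2n\}$, so $\bar\imath=n+i$ for $i\le n$ |
| $A$, $A_G$ | an $n\times2n$ matrix such as $[-M,I]$, and its columns indexed by $G$ |
| complementary set | a set with exactly one index from each pair $\{i,\bar\imath\}$ |
| basis $B$ | a complementary set with $A_B$ nonsingular |
| $B\oplus S$ | the set obtained from $B$ by switching the pairs in $S$ |
| $D(B)$ | the absolute value of $\det A_B$ |
| $M_B=(m_{kl})$ | the short tableau in $y_B=b+M_By_N$, with rows and columns indexed by pairs |
| $wz$, $w/z$ | coordinatewise product and quotient |
| $\mathbf 1$, $e_j$ | the all-one vector and the unit vectors |

## 2 Sufficient matrices

**Definition 2.1.** A matrix $A\in\mathbb R^{n\times2n}$ is a *$K$-system* if it has a basis and every $d\in\ker A$ satisfies

$$\sum_{i=1}^n\max(0,-d_id_{\bar\imath})\le K\sum_{i=1}^n\max(0,d_id_{\bar\imath}).\tag{2}$$

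The *handicap* of $M$ is the least $\kappa\ge0$ for which $[-M,I]$ is a $(1+4\kappa)$-system.

A *solution* for a right hand side $p$ is a vector $y\ge0$ with $Ay=p$ and $y_iy_{\bar\imath}=0$ for all $i$. A basis is *feasible* if $A_B^{-1}p\ge0$, and *strictly feasible* if $A_B^{-1}p>0$.

We use three known facts.

- A matrix has finite handicap exactly when it is sufficient [14, 22].
- A sufficient matrix has nonnegative principal minors [6].
- If $M$ is sufficient and the linear constraints of (1) are feasible, then a feasible basis exists [7, 12].

By (2), every tableau of a $K$-system is sufficient. Its principal minor on $S$ equals $D(B\oplus S)/D(B)$. If $w>0$ and $w_iw_{\bar\imath}$ does not depend on $i$, then $A\,\mathrm{diag}(w)$ is again a $K$-system.

For $A=[-M,I]$, each column of $A_B^{-1}$ is a unit vector or, up to sign, a column of $M_B$. Under (A), a bound $\Theta^{O(1)}$ on the tableau therefore gives such a bound on the condition number.

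In the rest of this section $A$ is a $K$-system. The first two lemmas are standard.

**Lemma 2.1.** *If $B$ is strictly feasible for $p$, then its basic solution is the only solution, and $B$ is the only feasible basis. In particular, the cones $A_B\mathbb R^n_+$ have disjoint interiors.*

*Proof.* Let $y$ be the basic solution and $y'$ any solution. For $d=y-y'$ we have $d_id_{\bar\imath}=-y_iy'_{\bar\imath}-y_{\bar\imath}y'_i\le0$. By (2) these products all vanish. Thus $y'$ is zero outside $B$, and $y'=y$. The support of $y$ determines $B$. □

**Lemma 2.2.** *Let $z\ge0$, and let $y$ be a solution for $Az$. Then for all $j$,*

$$y_jz_{\bar\jmath}\le K\sum_{i=1}^nz_iz_{\bar\imath}.$$

*Proof.* For $d=y-z$ we have

$$d_id_{\bar\imath}=z_iz_{\bar\imath}-y_iz_{\bar\imath}-y_{\bar\imath}z_i\le z_iz_{\bar\imath}.\tag{3}$$

By (2), $-d_jd_{\bar\jmath}$ is at most $K$ times the sum of $z_iz_{\bar\imath}$ over the other pairs. Add $z_jz_{\bar\jmath}$ to both sides. □

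The next lemma is a weak form of the formula for the handicap in order two [14].

**Lemma 2.3.** *In any tableau, let $k\ne l$ and $\omega=m_{kk}m_{ll}-m_{kl}m_{lk}$. Then*

$$m_{kl}^2\le4K(m_{kk}m_{ll}+\omega).\tag{4}$$

*In particular, if $m_{kk}=0$, then $m_{kl}$ and $m_{lk}$ are both zero or have opposite signs.*

*Proof.* Assume $a=|m_{kl}|>0$. Give the nonbasic variables of pairs $k$ and $l$ the values $-\theta\,\mathrm{sign}(m_{kl})$ and $1$, where $\theta>0$. Set the other nonbasic variables to zero. The resulting kernel vector has only two products that can be nonzero, namely

$$m_{kk}\theta^2-a\theta\qquad\text{and}\qquad m_{ll}+(\omega-m_{kk}m_{ll})\theta/a.$$

If $2m_{kk}\theta\le a$, then (2) gives $a\theta/2\le K(m_{ll}+\omega\theta/a)$. Take $\theta=a/(2m_{kk})$, or let $\theta\to\infty$ if $m_{kk}=0$. This proves (4). For the last statement, apply (4) to both $(k,l)$ and $(l,k)$. □

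Put $c=\sqrt{8K}$ and fix a threshold $g\ge c$.

**Definition 2.2.** A complementary set is *good* if it is a basis whose tableau entries lie in $[-g,g]$, and *bad* otherwise. A *wall* is a basis with one index deleted. The two complementary sets containing a wall are its *completions*. For a wall or a complementary set $G$, let

$$D_r(G)=\max\{D(B'):B'\text{ complementary},\ |G\setminus B'|\le r\}.$$

**Lemma 2.4.**

(a) *If $B$ is bad, then $D(B)\le(c/g)D_2(B)$.*

(b) *For every wall $G$ and every index $j$, we have $|\det(A_G,A_j)|\le cD_1(G)$.*

(c) *If both completions of $G$ are bad, then $|\det(A_G,A_j)|\le c^{3/2}g^{-1/2}D_2(G)$.*

*Proof.* (a) We may assume that $B$ is a basis. Let $m$ be the largest principal minor of $M_B$ of order one or two, so that $D_2(B)\ge mD(B)$. A diagonal entry exceeding $g$ gives $m>g$. An off-diagonal entry exceeding $g$ in absolute value gives $g^2<4K(m^2+m)$. Since $g\ge c$, this forces $m>1$, and then $m>g/c$.

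(b), (c) We first show that

$$|\det(A_G,A_j)|\le c\sqrt{D_0(G)D_1(G)}.\tag{5}$$

Let $B\supset G$ be a basis, and let $k$ be the pair missing from $G$. If $j\in G$, or if $j$ belongs to pair $k$, then (5) is clear. Otherwise $j$ is the nonbasic index of a pair $l\ne k$, and the left side is $D(B)|m_{kl}|$. By (4), its square is at most

$$4K\big(D(B\oplus k)D(B\oplus l)+D(B)D(B\oplus\{k,l\})\big)\le8KD_0(G)D_1(G).$$

This proves (5), and (b) follows. In case (c), part (a) gives $D_0(G)\le(c/g)D_2(G)$, which we substitute into (5). □

## 3 The stable criss-cross type algorithm

### 3.1 The algorithm

Let $A$ be a $K$-system, and let $q(t)$, $0\le t\le1$, be an affinely parametrized segment of right hand sides. Write $b_B(t)=A_B^{-1}q(t)$. Besides $g$, the algorithm uses a margin $\delta>0$ and a pivot limit $P$.

Suppose that the current basis is $B$ and the current parameter is $t$. Consider a pair $(B',t')$, where $B'=B\oplus S$ is a basis, $1\le|S|\le2$, and $t<t'\le1$. We call the pair

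- *allowed* if the entries of $M_{B'}$ lie in $[-2g,2g]$ and $b_{B'}(t')>0$;
- *safe* if $B'$ is good and $b_{B'}(t')\ge\delta\mathbf 1$.

**Stable criss-cross type algorithm**

```
Input: a segment q(t), a basis B strictly feasible for q(0), and g, δ, P.
Begin
  t := 0
  Loop
    If B passes the stopping test then Stop: success
    If P pivots have been made then Stop: failure
    search for an allowed pair (B', t')
    If none is found then Stop: failure
    pivot from B to B';  t := t'
  Endloop
End
```

To leave room for rounding errors, we require only the following of an implementation.

> **(I)** The stopping test accepts $B$ if $b_B(1)\ge\delta\mathbf 1$, and accepts it only if $b_B(1)>0$. The search returns only allowed pairs, and it returns one whenever a safe pair exists.

Any choice among the allowed pairs will do.

**Lemma 3.1.** *No basis is visited twice. Every pivot is admissible for $q(1)$, in the sense that $S$ contains a row $k$ with $b_B(1)_k<0$.*

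*Proof.* The parameters for which a basis is strictly feasible form an interval. These intervals are disjoint by Lemma 2.1, and $t$ increases. This proves the first statement.

Let $z>0$ be the vector of entering variables at $t'$, so that $b_B(t')_S+(M_B)_{SS}z=0$. Suppose that $b_B(t')_S\ge0$. Then the kernel vector with nonbasic part $z$ has no positive product. By (2) we get $b_B(t')_S=0$, contradicting the nonsingularity of $(M_B)_{SS}$. Hence $b_B(t')_k<0<b_B(t)_k$ for some $k\in S$, and so $b_B(1)_k<0$. □

If $S=\{k\}$, this is the diagonal pivot of [7]. If $S=\{k,l\}$ and $m_{kk}=0$, the equation of row $k$ shows that $m_{kl}>0$, and we have the exchange pivot of [7]. Unlike [7], we also permit a pivot of order two when $m_{kk}>0$.

### 3.2 Regular segments

A wall $G$ is *hit* if $q(t)=A_Gy$ for some $t\in[0,1]$ and $y\ge0$. We call the coordinates of $y$ the *coefficients* of the hit.

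**Definition 3.1.** The segment is *$U$-bounded* if, for every $t$, the system $Ay=q(t)$, $y\ge0$ is feasible and all solutions for $q(t)$ have coordinates at most $U$. It is *regular* if the following hold.

- **(R1)** The segment meets no subspace spanned by $n-2$ columns of $A$. Its endpoints lie in no subspace spanned by $n-1$ columns.
- **(R2)** At most $P$ walls are hit.
- **(R3)** Every wall that is hit has a good completion.
- **(R4)** All coefficients of all hits are at least $2\delta$.
- **(R5)** A basis feasible at an endpoint has all its basic values at least $2\delta$ there.
- **(R6)** A basis feasible for $q(1)$ is good.

A regular segment may pass through the cone of a very badly conditioned basis. Condition (R3) lets the algorithm step over it.

**Lemma 3.2.** *On a $U$-bounded regular segment, the algorithm stops with success.*

*Proof.* By (R1), at most one coordinate of $b_B(t)$ vanishes at any $t$, and none vanishes at $t=0$ or $t=1$. So the feasibility interval of a basis, if nonempty, has positive length, and the basis is strictly feasible in its interior.

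At each end of this interval, every nonzero basic value is at least $2\delta$, by (R4) and (R5). No coordinate vanishes at both ends. Hence all basic values are at least $\delta$ at the midpoint.

If the current basis $B$ is feasible for $q(1)$, the algorithm stops with success by (R5). Otherwise its interval ends at some $t^*<1$, where the value in one row $k$ decreases to zero. We show that a safe pair exists.

*Case 1: $m_{kk}>0$.* The basis $B_1=B\oplus k$ is feasible just after $t^*$. If it is good, it forms a safe pair with the midpoint of its interval.

If $B_1$ is bad, its interval ends before 1, by (R6). It ends in a row $l\ne k$, since the variable that has just entered is increasing. By (R3), the other completion $B\oplus\{k,l\}$ of this exit wall is good. In particular it is a basis, so the diagonal entry $l$ of $M_{B_1}$ is positive. Thus $B\oplus\{k,l\}$ is feasible on the next interval and gives a safe pair.

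*Case 2: $m_{kk}=0$.* The linear constraints remain feasible after $t^*$, so row $k$ has a positive entry. By Lemma 2.3, column $k$ has a negative entry.

Keep $t=t^*$ and increase the nonbasic variable of pair $k$ until the value in some row $l\ne k$ reaches zero. Then $m_{lk}<0<m_{kl}$, so $B'=B\oplus\{k,l\}$ is a basis, and it is feasible at $t^*$. Its only zero there is the entering variable of pair $l$. This variable equals $-b_B(t)_k/m_{kl}$, which is positive for $t>t^*$. So $B'$ is feasible on the next interval. The other completion of its entry wall is the singular set $B\oplus k$. Hence $B'$ is good by (R3), and it gives a safe pair.

It remains to count the pivots. For each visited basis except the first, a wall is hit at the left end of its interval. These left ends are distinct, and each wall is hit at no more than one parameter. By (R2), no sequence of allowed pivots is longer than $P$. □

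In exact arithmetic, the proof finds a safe pair by ratio tests in $O(n^2)$ operations.

### 3.3 Auxiliary lemmas

Let $0<\sigma\le1\le U$, and put

$$\rho=2nU/\sigma.$$

Let $\xi\in\mathbb R^{2n}$ have independent exponential coordinates, each with mean at least $\sigma$. Its density $h$ satisfies $h(x+\tau e_j)\ge e^{-\tau/\sigma}h(x)$ for $\tau\ge0$. Integrating $h$ over the translates of $\ker A$ gives a density $f$ of $A\xi$ with $f(z+\tau A_j)\ge e^{-\tau/\sigma}f(z)$. Consequently

$$f(z)\le\frac1\sigma\int_0^\infty f(z+\tau A_j)\,d\tau\qquad\text{for all }z\text{ and }j.\tag{6}$$

Since the cones of the bases do not overlap, we also have

$$\sum_BD(B)\int_{\mathbb R_+^B}f(A_By+z)\,dy\le1\qquad\text{for all }z.\tag{7}$$

Fix $z\in\mathbb R^n$ and define

$$J(G)=\int_{[0,U]^G}f(A_Gy+z)\,dy.$$

Let $J_j(G)$ be the same integral restricted to $y_j\le2\delta$, with $J_j(G)=0$ if $j\notin G$.

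**Lemma 3.3.** *Let $G$ run either over all walls or over all bases. For $r=0,1,2$,*

$$\sum_GD_r(G)J(G)\le\rho^{r+1},\qquad\sum_{j=1}^{2n}\sum_GD_r(G)J_j(G)\le2\delta\rho^{r+2}.$$

*Proof.* Put $a=n-|G|\in\{0,1\}$. For each $G$ choose a basis $B'$ attaining $D_r(G)$, and let $E=G\setminus B'$.

We treat the variables in $E$ as a translation of $z$. The other variables of $G$ belong to $B'$, which has $a+|E|$ further indices. Applying (6) once for each of these indices gives

$$J(G)\le\sigma^{-a-|E|}\int_{[0,U]^E}\int_{\mathbb R_+^{B'}}f(A_{B'}y+A_Ex+z)\,dy\,dx.\tag{8}$$

Group the sets $G$ according to $E$ and, for walls, according to the missing pair. Within a group, $B'$ determines $G$. Multiply (8) by $D(B')$, sum over the group, and apply (7) for each $x$. The group contributes at most $\sigma^{-a}(U/\sigma)^{|E|}$.

There are at most $n^a(2n)^e$ groups with $|E|=e$. The total is therefore at most

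$$(n/\sigma)^a\sum_{e=0}^r\rho^e\le2(n/\sigma)^a\rho^r\le\rho^{r+1}.$$

For $J_j(G)$, use the same groups, but treat the variables in $E\cup\{j\}$ as the translation. The bound for a group is multiplied by at most $2\delta/U$ if $j\in E$, and by at most $2\delta/\sigma$ otherwise. Summing over $j$ gives a factor of at most $4n\delta/\sigma\le2\delta\rho$. □

For $\Lambda\ge1$ and $0<\gamma<1$, define the *parameters for* $(U,\sigma,\Lambda,\gamma)$ by

$$P=\left\lceil\frac{5c\Lambda\rho^2}{\gamma}\right\rceil,\qquad g=c\left(\frac{5c\Lambda\rho^3}{\gamma}\right)^2,\qquad\delta=\frac{\gamma}{10c\Lambda\rho^3}.\tag{9}$$

They depend on $A$ only through $n$ and $K$.

**Lemma 3.4.** *Fix $p\in\mathbb R^n$ and $\Delta\in\mathbb R^{2n}$ with $\|\Delta\|_1\le\Lambda$. With the parameters (9), the probability that the segment*

$$q(t)=p+tA\Delta+A\xi$$

*is $U$-bounded but not regular is at most $\gamma$.*

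*Proof.* Condition (R1) fails only if $A\xi$ lies in a finite union of proper affine subspaces. This has probability zero.

On a $U$-bounded segment, the coefficients of every hit are at most $U$. Such a hit of $G$ means that $A\xi=A_Gy-p-tA\Delta$ for some $(y,t)\in[0,U]^G\times[0,1]$. By a linear change of variables, its probability is at most

$$\Lambda\max_j|\det(A_G,A_j)|\int_0^1J(G)\,dt,\tag{10}$$

where $J(G)$ is taken at $z=-p-tA\Delta$. For a hit with $y_j\le2\delta$, replace $J$ by $J_j$.

Similarly, a basis $B$ is feasible at a given endpoint, with values at most $U$, with probability $D(B)J(B)$.

We now sum these bounds using Lemma 3.3. For (R2) we bound the expected number of hits and apply Markov's inequality.

| Condition | Determinant bound used | Probability that it fails and the segment is $U$-bounded |
|---|---|---|
| (R2) | Lemma 2.4(b) | at most $c\Lambda\rho^2/P$ |
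| (R3) | Lemma 2.4(c) | at most $c^{3/2}g^{-1/2}\Lambda\rho^3$ |
| (R4) | Lemma 2.4(b) | at most $2\delta c\Lambda\rho^3$ |
| (R5) | $D(B)=D_0(B)$ | at most $4\delta\rho^2$ |
| (R6) | Lemma 2.4(a) | at most $c\rho^3/g$ |

By (9), each of these five numbers is at most $\gamma/5$. □

### 3.4 Stability of the criss-cross type algorithm

Assume (A), and from now on let $A=[-M,I]$. Put

$$\varepsilon_0=\frac{\varepsilon}{2n+2},\qquad\ell_0=\ln\frac{8n}{\beta},\qquad\sigma_0=\frac{\varepsilon_0}{\ell_0}.$$

Draw $\xi^0\in\mathbb R^{2n}$ with independent exponential coordinates of mean $1/\ell_0$, and set

$$s^0=\varepsilon_0(\mathbf 1+\xi^0),\qquad q'=q+As^0.\tag{11}$$

With probability at least $1-\beta/4$ we have $\xi^0\le\mathbf 1$, and then $\|q'-q\|_\infty\le\varepsilon$. Let $x^*$ denote the solution promised in (A).

**Theorem 3.5.** *Assume (A). Run the algorithm from the basis of the variables $v$ on the segment $q(t)=q'+2(1-t)\mathbf 1$, with the parameters for*

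$$\big(Kn(R+3)^2/\varepsilon_0,\ \sigma_0,\ 2n,\ \beta/2\big).$$

*With probability at least $1-\beta$, we have $\|q'-q\|_\infty\le\varepsilon$ and the algorithm reaches a feasible basis for $q'$. In that case it makes $\Theta^{O(1)}$ pivots, all admissible for $q'$, and every basis visited has condition number $\Theta^{O(1)}$.*

*Proof.* Suppose $\xi^0\le\mathbf 1$. Then $q(0)>0$, so the initial basis is strictly feasible. Moreover, $q(t)=Az$ for

$$z=x^*+s^0+2(1-t)(0,\mathbf 1),$$

and all coordinates of $z$ lie in $[\varepsilon_0,R+3]$. By Lemma 2.2, the segment is bounded as required. Now apply Lemmas 3.4, 3.2 and 3.1. □

## 4 The modified algorithm

### 4.1 Polynomially many pivots

The number of pivots in Theorem 3.5 depends on the ratio between the size of the solution and the size of the noise. We keep this ratio small by measuring each variable in its own unit $w_j$, which is an upper bound on its value in the solution for $q'$. In each round we halve one unit in every complementary pair. A *probe* decides which one.

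Put

$$\lambda=\frac1{512Kn},\qquad R_0=2Kn(R+1),\qquad W=(2n+3/\lambda)R_0.$$

Let $g_0$ and $\delta_0$ be given by (9) for $(R_0,\sigma_0,1,\beta/4)$. Define

$$T=\left\lceil\log_2\frac{4nR_0Wg_0}{\delta_0^2}\right\rceil,\qquad\gamma=\frac{\beta}{2(n+4)T},\qquad\ell=\ln\frac{2n}{\gamma}.$$

Both $T$ and $\ell$ are $O(\log\Theta)$. Let $P,g,\delta$ be the parameters for $(8Kn,\lambda/\ell,1,\gamma)$. The vectors $\xi^1,\dots,\xi^{T+1}$ have independent exponential coordinates of mean $1/\ell$.

In round $r$, the call Follow$(s,s')$ runs the algorithm of Section 3 from the current basis. It uses the matrix $A\,\mathrm{diag}(w^r)$ and the segment from $q'+As$ to $q'+As'$. The basis at which it stops becomes the current basis.

**The modified criss-cross type algorithm**

```
Input: M, q, K, R, ε, β as in (A).
Begin
  choose q' by (11);  start at the basis of the variables v
  w^1 := R_0 on the variables u, and W on the variables v
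  s^1 := λ w^1 (1 + ξ^1)
  For r = 1, ..., T do
    w^{r+1} := w^r
    For i = 1, ..., n do                                    (probes)
      Follow(s^r, s^r − (1/4) w^r_{n+i} e_{n+i})
      If it succeeds, with variable i at most 1/8 in the units w^r
        then halve w^{r+1}_i
        else halve w^{r+1}_{n+i}
      undo the pivots of this call in reverse order
    Endfor
    s^{r+1} := λ w^r (1 + ξ^{r+1})
    Follow(s^r, s^r + s^{r+1})                              (first transition)
    Follow(s^r + s^{r+1}, s^{r+1})                          (second transition)
  Endfor
  Stop: return the current basis
End
```

The shift $s^{r+1}$ is formed with the old units $w^r$. This keeps it independent of the outcomes of the probes in round $r$.

**Theorem 4.1.** *Assume (A). The modified algorithm has the following properties.*

1. *It makes $O(K^{4.5}n^8\beta^{-1}\log^4\Theta)$ principal pivots, each of order one or two.*
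2. *Every basis of $[-M,I]$ that it visits has tableau entries and condition number at most $\Theta^{O(1)}$. In the units of the current round, the tableau entries are bounded by a polynomial in $n$, $K$, $1/\beta$ and $\log(R/\varepsilon)$.*
3. *With probability at least $1-\beta$, we have $\|q'-q\|_\infty\le\varepsilon$ and the returned basis is feasible for $q'$.*

*Proof.* There are at most $(2n+2)TP$ pivots, and $\rho=2^{13}K^2n^3\ell$. Statement 1 follows from (9).

In the current units, the initial tableau has entries at most 1 in absolute value, and each accepted tableau has entries at most $2g$. Passing to the next units changes an entry by a factor of at most 2. Every round uses the same threshold, but a basis could be carried through several rounds without a pivot. We therefore impose one safeguard: at the end of a round, the algorithm stops with failure unless the current tableau passes the same size test as a candidate pivot. That test accepts good bases, and accepts only tableaus with entries at most $2g$.

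All entries in the current units are then at most $4g$. The units lie in $[2^{-T}R_0,W]$, so the unscaled entries are at most $4g\,2^TW/R_0=\Theta^{O(1)}$. This proves statement 2.

We prove statement 3 in five steps.

*Step 1: the solution for $q'$.* Suppose $\xi^0\le\mathbf 1$. The vector $z=x^*+s^0$ satisfies

$$Az=q',\qquad z\ge\varepsilon_0\mathbf 1,\qquad z_iz_{\bar\imath}\le2\varepsilon_0(R+1).$$

So a feasible basis $B^*$ for $q'$ exists. By Lemma 2.2, every solution for $q'$ is bounded by $R_0$.

Apply Lemma 3.4 with $\Delta=0$. With probability at least $1-\beta/2$, we have $\xi^0\le\mathbf 1$, the tableau of $B^*$ is bounded by $g_0$, and its basic solution $x$ satisfies

$$\delta_0\le x_j\le R_0\qquad(j\in B^*).\tag{12}$$

Fix such a $\xi^0$.

*Step 2: the good event.* The product $\mu_r=w_i^rw_{\bar\imath}^r=2^{1-r}R_0W$ does not depend on $i$. Hence every call works with a $K$-system.

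Put $w^0=w^1$. The units $w^r$, whenever they are defined, are determined by $\xi^0,\dots,\xi^{r-1}$. In these units the two shifts of round $r$ are

$$\lambda(w^{r-1}/w^r)(\mathbf 1+\xi^r)\qquad\text{and}\qquad\lambda(\mathbf 1+\xi^{r+1}).$$

When $\xi^r,\xi^{r+1}\le\mathbf 1$, their coordinates lie in $[\lambda,4\lambda]$ and $[\lambda,2\lambda]$, respectively. All segments of the round then have $\|\Delta\|_1\le1$.

For the probes and the first transition, condition on $\xi^0,\dots,\xi^{r-1}$ and $\xi^{r+1}$, and apply Lemma 3.4 with the noise coming from $\xi^r$. For the second transition, condition on $\xi^0,\dots,\xi^r$ and use the noise coming from $\xi^{r+1}$. In both cases the matrix and the direction are fixed by the conditioning, and the noise coordinates have mean at least $\lambda/\ell$.

Each inequality $\xi^r\le\mathbf 1$ fails with probability at most $\gamma$. Altogether there are at most $(n+4)T$ exceptional events. So with probability at least $1-\beta/2$, all $\xi^r$ are at most $\mathbf 1$ and every $8Kn$-bounded segment of the run is regular. Assume this from now on.

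We show by induction that round $r$ is reached, that $x\le w^r$, and that the round starts at a strictly feasible basis for $q'+As^r$. For $r=1$, the bound on $x$ follows from (12), and the initial basic values are at least

$$-2+\lambda W-2\lambda nR_0>0.$$

In Steps 3 and 4 all vectors are expressed in the units $w^r$. Thus $0\le x\le\mathbf 1$.

*Step 3: the probes preserve $x\le w$.* The right hand side of probe $i$ is the image of

$$z=x+s^r-(t/4)e_{\bar\imath}.$$

If $x_i,x_{\bar\imath}\le1/2$, either decision is correct.

Suppose $x_{\bar\imath}>1/2$, so that $x_i=0$. Then $z\ge\lambda\mathbf 1$ and $z_{\bar\imath}\ge1/4$. Every complementary product of $z$ is at most $(1+4\lambda)4\lambda\le8\lambda$. By Lemma 2.2, the segment is $8Kn$-bounded, so the call succeeds by Lemma 3.2. Lemma 2.2 also shows that its final solution $y$ satisfies

$$y_i\le32Kn\lambda=1/16.\tag{13}$$

The algorithm therefore halves $w_i$, which is correct.

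Suppose $x_i>1/2$, so that $x_{\bar\imath}=0$. If the call fails, the algorithm halves $w_{\bar\imath}$, which is correct. If it succeeds with solution $y$, take $t=1$ and $d=y-z$. We have $d_{\bar\imath}\ge1/4-4\lambda\ge1/5$. If $y_i\le1/4$, then $d_id_{\bar\imath}\le-1/20$. By (3), each other product of $d$ is at most $8\lambda$. Now (2) gives $1/20\le8Kn\lambda=1/64$, a contradiction. Hence

$$y_i>1/4,\tag{14}$$

and again $w_{\bar\imath}$ is halved.

*Step 4: the transitions succeed.* Along either transition, the shift $s$ has coordinates in $[\lambda,6\lambda]$. So $z=x+s$ satisfies $z\ge\lambda\mathbf 1$, and its complementary products are at most $(1+6\lambda)6\lambda\le8\lambda$. Both segments are $8Kn$-bounded, and both calls succeed. The last basis is good by (R6), so it passes the safeguard. This completes the induction.

*Step 5: the returned basis.* We return to the original units. If $j\notin B^*$, then $w^T_{\bar\jmath}\ge\delta_0$ by (12), and so

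$$s_j^{T+1}\le w_j^T\le\mu_T/\delta_0.$$

The basic values of $B^*$ for $q'+As^{T+1}$ are therefore at least $\delta_0-ng_0\mu_T/\delta_0$. This is positive by the choice of $T$. The returned basis is feasible for the same right hand side, so it equals $B^*$ by Lemma 2.1. □

### 4.2 Finite precision

We use the standard floating point model with unit roundoff $\mathrm u$ and no overflow or underflow. The data and the random numbers are read to working precision.

**Theorem 4.2.** *There is an absolute constant $C$ such that, under (A), the conclusions of Theorems 3.5 and 4.1 hold with probability at least $1-\beta$ when all arithmetic has unit roundoff $\mathrm u\le\Theta^{-C}$. Each search for a pivot takes a number of operations polynomial in $n$ and $\log\Theta$.*

*Proof.* The proofs above use only requirement (I), the size test, and a comparison that separates (13) from (14). We show how to implement these. On the good event, all right hand sides, all units and their reciprocals, and the numbers $g$ and $1/\delta$ are at most $\Theta^{O(1)}$.

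Choose $\Gamma=\Theta^{O(1)}$ so that $\|A_B^{-1}\|_\infty\le\Gamma$ whenever the tableau of $B$ is bounded by $4g$ in the current units. For the current basis and each of the $O(n^2)$ candidates, compute an approximate inverse $X$ from the original data by Householder QR. Keep $X$ if its computed norm is at most $2\Gamma$ and the computed residual $\|I-A_BX\|_\infty$ is at most $\sqrt{\mathrm u}$.

Solving a linear system by Householder QR has relative backward error at most $n^{O(1)}\mathrm u$ [16, Chapter 19]. For large $C$, therefore, $X$ is kept whenever $\|A_B^{-1}\|_\infty\le\Gamma$. Conversely, if $X$ is kept, the true residual is at most $2\sqrt{\mathrm u}$. Then $A_B$ is nonsingular and

$$\|X-A_B^{-1}\|_\infty=O(\Gamma\sqrt{\mathrm u}).$$

For large $C$, we thus obtain the tableau and any value $b_B(t)$, in the current units, with error at most $\delta/32$.

Accept a tableau if its computed entries are at most $3g/2$ in absolute value. Accept a vector of basic values if its computed coordinates are at least $\delta/2$. This implements the size test and the stopping test. The accuracy also suffices for the comparison with $1/8$.

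It remains to find $t'$. Restrict all parameters to a dyadic grid of spacing $\Theta^{-O(1)}$, fine enough that basic values change by at most $\delta/4$ between neighbouring points. If the candidate belongs to a safe pair, some grid point $t''\in(t,1]$ has all values at least $3\delta/4$.

Search the grid by bisection. At a rejected point, some computed coordinate is below $\delta/2$, so its true value is below $5\delta/8$. Its slope then has absolute value at least $\delta/8$, and the sign of the slope is computed correctly. That sign tells on which side $t''$ lies. So the search finds an accepted point in $O(\log\Theta)$ steps, and (I) holds. □

### 4.3 The alternative theorem

The dual problem of Fukuda and Terlaky [12], in the form used in [7], is

$$x+M^Ty=0,\qquad q^Ty=-1,\qquad x,y\ge0,\qquad xy=0.\tag{15}$$

For sufficient $M$, exactly one of (1) and (15) is solvable.

**Corollary 4.3.** *Let $M$ be sufficient, and let $M$ and $q$ be integral with total encoding length $L$. The modified algorithm, applied repeatedly to (1) and to one auxiliary skew-symmetric LCP, yields an exact solution of (1) or of (15). The expected number of pivots is polynomial in $L$ and the handicap of $M$. The handicap need not be known.*

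*Proof.* Write the system $-M^Ty\ge0$, $-q^Ty\ge1$ as $Fy\ge a$. The LCP with data

$$\begin{pmatrix}0&-F^T\\F&0\end{pmatrix},\qquad\begin{pmatrix}0\\-a\end{pmatrix}$$

has handicap zero. It is solvable exactly when $Fy\ge a$ has a nonnegative solution. Such a $y$, normalized so that $q^Ty=-1$, gives a solution of (15). Indeed, $y_i(M^Ty)_i\le0$ for all $i$, and row sufficiency forces equality, as observed in [17]. So exactly one of the two LCPs is solvable.

Divide the data of each problem by a common number so that the entries lie in $[-1,1]$. By Cramer's rule, basic values and entries of basis inverses are at most $2^{O(L)}$ in absolute value. Nonzero basic values are at least $2^{-O(L)}$ in absolute value. We can therefore take $R=2^{O(L)}$ and $\varepsilon=2^{-O(L)}$, with $\varepsilon$ so small that a basis feasible for $q'$ is feasible for $q$.

In attempt $i=0,1,2,\dots$, run the modified algorithm on both problems with $K=2^i$, and check the returned bases exactly. The pivot limits hold whether or not this guess is valid. For fixed $\beta$, the attempt costs $2^{5i}L^{O(1)}$ pivots. Once $2^i\ge1+4\kappa$, each attempt fails with probability at most $\beta$. Taking $\beta=2^{-6}$ makes the expected total polynomial. □

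### 4.4 Necessity of the parameters

**Proposition 4.4.** *Consider methods that start at the basis of the variables $v$, use principal pivots of order at most two, and end at a basis feasible for some $q'$ with $\|q'-q\|_\infty\le\varepsilon$.*

(a) *There are instances satisfying (A) with $K=1$ on which every such method meets a tableau entry $R/(2\varepsilon)$.*

(b) *For every $K\ge1024$ there is an instance satisfying (A), with $n=3$ and $R=1$, on which every such method meets an entry at least $(K/16)^{1/3}$. Its initial and terminal tableaus are both bounded by $4/3$.*

*Proof.* (a) Take $M=(2\varepsilon/R)I$ and $q=-2\varepsilon\mathbf 1$. Since $q'<0$, the terminal tableau is $M^{-1}$.

(b) Put $\alpha=(16/K)^{1/3}\le1/4$. Define $M$ by $(Mz)_i=\alpha z_i+z_{i+1}$, with indices modulo 3, and let $q=-\mathbf 1$.

We first check (2). By symmetry and scaling, assume $|z_1|=\|z\|_\infty=1$, and write $\pi_i=z_i(Mz)_i$. If $\pi_1<\alpha/2$, then $z_1z_2<-\alpha/2$. If also $\pi_2<\alpha z_2^2/2$, then $z_3$ has the sign of $z_1$ and $|z_3|>\alpha^2/4$, so $\pi_3>\alpha^2/4$. In all cases some $\pi_i$ is at least $\alpha^3/8$. The other two are at least $-1$. Hence (2) holds with $K=16/\alpha^3$.

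The solution is $u=\mathbf 1/(1+\alpha)$, $v=0$, and $\|M^{-1}\|_\infty\le4/3$. For every permitted $q'$, the basis of the variables $u$ has values at least $4/5-2/3>0$, so it is the only feasible basis. Any route to it visits a basis with one or two of the variables $u$. Such a tableau has a diagonal entry $1/\alpha$. □

## 5 Summary

The freedom to avoid unstable pivots, sought in [7], can be turned into a guarantee for the whole run. Under assumption (A), and with high probability, a sufficient LCP is solved with backward error $\varepsilon$ through bases of condition number $\Theta^{O(1)}$, in $O(\log\Theta)$-bit arithmetic. For fixed $\beta$, the number of pivots is polynomial in the dimension, the handicap and $\log(R/\varepsilon)$. By Proposition 4.4, any such condition bound must grow at least as a power of both the handicap and $R/\varepsilon$.

Three questions remain open here. Our algorithms are randomized, and we have no deterministic version. We obtain admissibility for one fixed right hand side and polynomial dependence on $\log(R/\varepsilon)$ in two different algorithms, but not in a single one. Finally, unlike the EP algorithm of [7], ours produce no certificate when they fail on a matrix outside the assumed class.
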